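# The Statistical Price of Training SVMs Without Offset

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that removing the offset from a support vector machine (SVM) with Gaussian kernel can change the exponent of its learning rate. Under standard noise and margin assumptions, the SVM with offset learns at a rate determined by the box-counting dimension of just one of the two classes, whatever the dimension of the other. We then construct a distribution whose positive class lies on a line, but on which the SVM without offset only attains the rate of the ambient dimension. This lower bound holds for all kernel widths and regularization parameters simultaneously, so no tuning method avoids it. A penalized offset restores the faster rate without adding an equality constraint to the dual problem.

**Keywords:** support vector machines, offset, learning rates, intrinsic dimension

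## 1. Introduction

The offset $b$ in the decision function $f+b$ of a support vector machine (SVM) is inherited from separating hyperplanes. For Gaussian kernels it is widely regarded as dispensable. Poggio et al. (2001) discuss its role, and Steinwart and Scovel (2007) prove identical learning rates with and without it. Steinwart et al. (2011) therefore dropped the offset and obtained a considerably faster solver. Their test errors are almost the same as those with offset on 23 of 24 data sets, the exception being IONOSPHERE, where the error rises from 5.43% to 8.59%. Equal upper bounds, however, do not imply equal performance. Is there a distribution on which the SVM with offset learns polynomially faster than the SVM without offset, no matter how the latter is tuned?

To our knowledge, no existing analysis separates the two methods in this way. For a distribution on $[0,1]^d$ with noise exponent $q$ and margin-noise exponent $\beta$, the best published rate for Gaussian SVMs is, up to logarithmic factors,

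$$n^{-\beta/(\kappa\beta+\varrho)},\qquad\text{where }\ \kappa:=\frac{q+2}{q+1}. \tag{1}$$

Steinwart and Christmann (2008, Chapter 8) essentially obtain this rate with $\varrho=d$. Hamm and Steinwart (2021) show that $\varrho$ may be taken to be the box-counting dimension of the support, which helps only if *both* classes are low-dimensional. Neither result uses an offset.

In this paper we answer the question affirmatively. Theorem 4 shows that, with offset, (1) holds as soon as *one* class has dimension $\varrho$. Theorem 8 gives, for every $d\ge2$, $q$, and $\beta$, a distribution with $\varrho=1$ on which the SVM without offset cannot improve on the exponent $\beta/(\kappa\beta+d)$, even if its hyper-parameters are chosen with knowledge of the true risk. For $q=\infty$ and $\beta=1$, for instance, the two rates are $n^{-1/2}$ and $n^{-1/(d+1)}$, up to logarithms.

The mechanism behind the upper bound is that the offset supplies a default label, as Keerthi and Lin (2003) observed for very narrow kernels and a fixed sample. The usual fast-rate oracle inequalities cannot exploit this, because they charge for the capacity of the kernel on the entire support. We instead weight the optimality conditions exponentially, in the spirit of Agmon (1982), and show that label noise far from the small class cannot override the default. Regions near and far from the decision boundary are also treated separately by Scott and Nowak (2006) and Blaschzyk and Steinwart (2022), for algorithms that partition the input space. Here the partition appears only in the proof.

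The lower bound rests on a dichotomy: whenever the SVM without offset resolves the fine structure of the small class, it also fits the noise in the large one. Lower bounds that hold for every tuning are known for linear regression estimators (Donoho and Johnstone, 1998) and for interpolation with the Laplace kernel (Rakhlin and Zhai, 2019). They do not cover the SVM, which is nonlinear in the labels and of which only the sign matters.

Section 2 fixes the setting. Section 3 proves the upper bound and extends it to a penalized offset and to parameters chosen by validation. Section 4 proves the lower bound, and Section 5 discusses consequences and limitations.

## 2. The Setting

### 2.1 The Two Learning Methods

Let $X:=[0,1]^d$ and $k_\sigma(x,x'):=\exp(-\sigma^2\|x-x'\|_2^2)$. We write $H_\sigma$ for the reproducing kernel Hilbert space of $k_\sigma$ over $\mathbb R^d$ and $\|\cdot\|$ for its norm. The training set $T=((x_1,y_1),\dots,(x_n,y_n))$ is drawn i.i.d. from a distribution $P$ on $X\times\{-1,1\}$. With the hinge loss $L(y,t):=\max\{0,1-yt\}$, the SVM with offset solves

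$$\min_{f\in H_\sigma,\ b\in\mathbb R}\ \lambda\|f\|^2+\frac1n\sum_{i=1}^nL\bigl(y_i,f(x_i)+b\bigr). \tag{2}$$

The SVM with *penalized offset* adds $\lambda b^2$ to this objective. The SVM without offset fixes $b=0$, and we denote its solution by $f_{T,\lambda,\sigma}$.

In all three cases a solution satisfies $\lambda\|f\|^2\le1$. With $C:=1/(2\lambda n)$ and $g:=f+b$, it also satisfies the Karush-Kuhn-Tucker conditions

$$f=\sum_{i=1}^ny_i\alpha_ik_\sigma(x_i,\cdot),\qquad \alpha_i\in[0,C],\qquad \alpha_i=\begin{cases}C&\text{if }y_ig(x_i)<1,\\0&\text{if }y_ig(x_i)>1.\end{cases} \tag{3}$$

### 2.2 Assumptions on the Distribution

Fix a version $\eta$ of $P(y=1\,|\,x)$. The two classes are $X_+:=\{\eta>1/2\}$ and $X_-:=\{\eta<1/2\}$. Let $f^*$ equal $1$ on $X_+$ and $-1$ elsewhere. With $\operatorname{sign}0:=-1$, the excess classification risk of $g$ is

$$\mathcal E(g):=\int_{\{\operatorname{sign}g\ne f^*\}}|2\eta-1|\,dP_X .$$

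For $x\in X_+\cup X_-$, let $\Delta(x)$ be the distance from $x$ to the other class, and put $\Delta:=0$ elsewhere. Given $q\in[0,\infty]$, $\beta>0$, and $\varrho\in(0,d]$, we say that $P$ is of *type* $(q,\beta,\varrho)$ if there is a $c_0\ge1$ such that:

- **Noise exponent.** $P_X(|2\eta-1|<t)\le(c_0t)^q$ for all $t>0$. For $q=\infty$ this means $|2\eta-1|\ge1/c_0$ almost surely, and we put $\kappa:=1$.
- **Margin-noise exponent.** $\int_{\{\Delta<t\}}|2\eta-1|\,dP_X\le c_0t^\beta$ for all $t>0$.
- **One small class.** For all $t\in(0,1]$, the set $X_+$ is covered by at most $c_0t^{-\varrho}$ balls of radius $t$.

The first two conditions are those of Steinwart and Christmann (2008, Chapter 8). By symmetry, $X_-$ could replace $X_+$ in the third. The letter $c$ denotes positive constants that may change between occurrences. These constants, and the threshold implicit in "for large $n$", depend only on $d,q,\beta,\varrho,c_0$.

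### 2.3 Facts About Gaussian Kernels

We use two results of Steinwart et al. (2006). First, for $d=1$ the functions

$$t\mapsto\sqrt{(2\sigma^2)^i/i!}\;t^ie^{-\sigma^2t^2},\qquad i\ge0, \tag{4}$$

form an orthonormal basis, and for general $d$ their tensor products do. Second, every $f\in H_\sigma$ extends to an entire function on $\mathbb C^d$ with

$$\|f\|^2=\int_{\mathbb C^d}|f|^2\,d\mu,\qquad d\mu(z):=(2\sigma^2/\pi)^de^{-4\sigma^2\|\operatorname{Im}z\|_2^2}\,dz, \tag{5}$$

where $dz$ is Lebesgue measure. We also use the entropy bound of Zhou (2002). After rescaling, it says that on a cube of side $1/\sigma$ the unit ball of $H_\sigma$ has a supremum norm $\delta$-net with at most $\exp(c\ln^{d+1}(1/\delta))$ elements, for $\delta\le1/2$.

For a bounded measurable $\varphi$ with bounded support, let

$$K\varphi:=(\sigma^2/\pi)^{d/2}\int\varphi(x)k_\sigma(x,\cdot)\,dx\ \in H_\sigma .$$

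On $\mathbb R^d$ this is the convolution of $\varphi$ with a Gaussian probability density. The definition and the reproducing property give

$$|K\varphi(z)|\le\|\varphi\|_\infty e^{\sigma^2\|\operatorname{Im}z\|_2^2},\qquad \|K\varphi\|^2\le\sigma^d\|\varphi\|_\infty\|\varphi\|_1 . \tag{6}$$

## 3. Learning With Offset

### 3.1 A Weighted Form of Optimality

For $r>0$ and $v\in\mathbb R^d$, let $S:=\{z\in\mathbb C^d:\|\operatorname{Im}z\|_\infty\le r\}$ and define

$$\theta_v(z):=\prod_{l=1}^d\frac1{\cosh((z_l-v_l)/(dr))},\qquad \|f\|_v^2:=\int_S|\theta_v|\,|f|^2\,d\mu .$$

The first lemma compares an SVM solution with any competitor after the samples have been weighted by the window $\theta_v$.

**Lemma 1** *Assume $\zeta:=\sqrt d\,e^{-\sigma^2r^2}\le1/2$, and let $(f,b)$ satisfy (3). Then for all $f_1\in H_\sigma$,*

$$\frac\lambda2\|f\|_v^2+\frac1n\sum_{i=1}^n\theta_v(x_i)L(y_i,f(x_i)+b)\le2\lambda\|f_1\|_v^2+\frac1n\sum_{i=1}^n\theta_v(x_i)L(y_i,f_1(x_i)+b)+3\zeta\|f-f_1\| .$$

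*In addition, $\theta_v(x)f(x)^2\le2\|f\|_v^2$ for $x\in\mathbb R^d$, and $\|K\varphi\|_v^2\le c\|\varphi\|_\infty^2(\sigma r)^d$.*

**Proof** For real $a,a'$ with $|a'|\le1/d$, the number $\cosh(a+\mathrm ia')=\cosh a\cos a'+\mathrm i\sinh a\sin a'$ has argument in $[-1/d,1/d]$ and modulus at least $\cosh a\cos(1/d)$. Since $\cos1\ge1/2$ and $\cos^d(1/d)\ge1/2$, the function $\theta_v$ is holomorphic near $S$, and on $S$

$$\operatorname{Re}\theta_v(z)\ge|\theta_v(z)|/2,\qquad|\theta_v(z)|\le2\theta_v(\operatorname{Re}z)\le2 . \tag{7}$$

The bound on $\|K\varphi\|_v^2$ follows by integrating (6) and (7).

Fix $x\in\mathbb R^d$ and let $k_x$ be the entire extension of $k_\sigma(x,\cdot)$, which has no zeros. Then

$$d\nu_x:=|k_x|^2d\mu=(2\sigma^2/\pi)^de^{-2\sigma^2\|z-x\|_2^2}\,dz$$

is a probability measure. It gives mass at least $1-\zeta^2$ to the polydisc $D_x\subset S$ with center $x$ and radius $r$. By the mean value property, $\int_{D_x}\Phi\,d\nu_x=\Phi(x)\nu_x(D_x)$ for holomorphic $\Phi$. Taking $\Phi:=\theta_vf^2/k_x^2$ gives the pointwise bound.

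Now put $u:=f-f_1$ and take $\Phi:=\theta_vu/k_x$. On $S\setminus D_x$ we use the Cauchy-Schwarz inequality with (5) and (7). This gives

$$\Bigl|\int_S\theta_vu\,\overline{k_x}\,d\mu-\theta_v(x)u(x)\Bigr|\le\zeta^2|u(x)|+2\zeta\|u\|\le3\zeta\|u\| .$$

Summing with the coefficients in (3), we obtain

$$\operatorname{Re}\int_S\theta_vu\bar f\,d\mu\le\sum_{i=1}^n\theta_v(x_i)\,y_i\alpha_iu(x_i)+3nC\zeta\|u\| .$$

By (7), the left side is at least $\frac12\|f\|_v^2-\|f\|_v\|f_1\|_v\ge\frac14\|f\|_v^2-\|f_1\|_v^2$. On the right, (3) gives $\alpha_i(1-y_it)\le CL(y_i,t)$ for all $t$, with equality at $t=f(x_i)+b$. Hence

$$y_i\alpha_iu(x_i)\le CL(y_i,f_1(x_i)+b)-CL(y_i,f(x_i)+b).$$

Multiplying by $2\lambda=1/(nC)$ completes the proof. ■

### 3.2 Approximation and Deviation Bounds

For the rest of this section, $P$ is of type $(q,\beta,\varrho)$, $n$ is large, and $\ell:=\ln n$. We fix hyper-parameters

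$$\sigma\in[\sigma_n,2\sigma_n],\quad\lambda\in[\lambda_n,2\lambda_n],\qquad\text{where }\ \sigma_n:=n^{1/(\kappa\beta+\varrho)},\quad\lambda_n:=\ell^{8d}\sigma_n^{-\beta-\varrho}, \tag{8}$$

and write

$$\varepsilon:=\sigma_n^{-\beta},\quad\bar\varepsilon:=\ell^{11d+\beta}\varepsilon,\quad\gamma:=\frac{\varepsilon^{\kappa-1}}{c_0},\quad\omega:=\frac{\ell^{5d}}{n\gamma},\quad r:=\frac\ell\sigma,\quad\tau:=\ell^{-d}.$$

Let $W:=\{|2\eta-1|<\gamma\}$. The noise assumption and the identity $\sigma_n^\varrho/n=\varepsilon^\kappa$ give

$$\gamma P_X(W)\le\varepsilon,\qquad\omega=c_0\ell^{5d}\varepsilon\sigma_n^{-\varrho}\le c_0\ell^{-3d}\lambda,\qquad\min\{\omega,\lambda\}\ge\ell/n . \tag{9}$$

We call a quantity *negligible* if it decays faster than every power of $n$. Examples are $\zeta$, the mass of the Gaussian density in $K$ outside the ball of radius $r$, and $\theta_v(x)$ for $\|x-v\|_\infty\ge\ell^2r$.

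Write $\bar g$ for $g$ clipped to $[-1,1]$, so that $L(y,g)\ge L(y,\bar g)=1-y\bar g$. For a weight $\theta:X\to[0,1]$, the empirical excess hinge risk and its expectation are

$$\hat E_\theta(g):=\frac1n\sum_{i=1}^n\theta(x_i)y_i\bigl(f^*(x_i)-\bar g(x_i)\bigr),\qquad E_\theta(g):=\int\theta\,|2\eta-1|\,|f^*-\bar g|\,dP_X .$$

We write $E_A$ if $\theta=\mathbf 1_A$ and $E_v$ if $\theta=\theta_v$, and likewise for $\hat E$. The contribution of a set $A$ to $\mathcal E(g)$ is at most $E_A(g)$.

Our comparison function is a smoothed indicator, as in Steinwart and Scovel (2007), but only the small class is smoothed. Let $\varphi_0$ equal $2$ on the $r$-neighborhood of $X_+$ in $\mathbb R^d$ and $0$ elsewhere. Put $f_0:=K\varphi_0$ and $g_0:=f_0-1$.

**Lemma 2** *We have $|g_0|\le1$ and $\lambda\|f_0\|^2+E_X(g_0)\le c\bar\varepsilon$.*

**Proof** Clearly $0\le f_0\le2$. The neighborhood has volume at most $cr^{d-\varrho}$, so (6) gives $\lambda\|f_0\|^2\le c\lambda\ell^d\sigma^\varrho\le c\bar\varepsilon$. The difference $g_0-f^*$ is negligible on $X_+$ and at distance at least $2r$ from $X_+$. Every other point has $\Delta<2r$, so these points contribute at most $2c_0(2r)^\beta\le c\bar\varepsilon$ to $E_X(g_0)$. ■

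We partition $X$ into the nonempty *cells* $Q_v:=X\cap(v+[-r/2,r/2)^d)$ with $v\in r\mathbb Z^d$, and from now on consider only these $v$. Then $\theta_v\ge1/2$ on $Q_v$ and $\sum_v\theta_v\le c$ on $X$. Let $U$ be the union of the cells $Q$ with $\tau^2\gamma P_X(Q)\le\omega$.

**Lemma 3** *With probability at least $1-1/n$, the following bounds hold for all $g=f+b$ with $\|f\|\le\sqrt n$ and $b\in\mathbb R$. If $\theta$ is a cell indicator or a window $\theta_v$, then*

$$|E_\theta(g)-\hat E_\theta(g)|\le\tfrac12E_\theta(g)+c\omega+\gamma\int_W\theta\,dP_X , \tag{10}$$

*and (10) also holds for $\theta=1$, $g=g_0$. Furthermore,*

$$E_U(g)-\hat E_U(g)\le c\tau^2\gamma P_X(U)+c\omega(1+\|f\|^2). \tag{11}$$

**Proof** Fix any weight $\theta$ and measurable $g$. The summands of $\hat E_\theta(g)$ are bounded by $2$, and their second moment satisfies

$$V\le2\int\theta|f^*-\bar g|\,dP_X\le\frac2\gamma E_\theta(g)+4\int_W\theta\,dP_X .$$

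By Bernstein's inequality, with probability at least $1-2e^{-t}$,

$$|E_\theta(g)-\hat E_\theta(g)|\le\sqrt{\frac{2Vt}n}+\frac{4t}n\le\frac{\gamma V}4+\frac{6t}{n\gamma}\le\frac12E_\theta(g)+\gamma\int_W\theta\,dP_X+\frac{6t}{n\gamma}. \tag{12}$$

Each cell indicator or window is negligible outside a cube of side $2\ell^2r$, which is covered by $c\ell^{3d}$ cubes of side $1/\sigma$. Truncating $b$ to $|b|\le\|f\|+1$ does not change $\bar g$. By the entropy bound, the functions $\bar g$ therefore have a $1/n$-net on the large cube with at most $\exp(c\ell^{4d+1})$ elements. Passing to the net changes $E_\theta$ and $\hat E_\theta$ by at most $c/n$. There are polynomially many weights, so (12) with $t=c\ell^{5d}$ and a union bound prove (10) with failure probability at most $1/(2n)$.

For an integer $1\le B\le\lceil\sqrt n\rceil$, let $Z_B$ be the supremum of $E_U(g)-\hat E_U(g)$ over $\|f\|\le B$ and $|b|\le B+1$. Symmetrization and contraction, with independent random signs $s_i$, give

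$$\mathbb EZ_B\le\frac2n\,\mathbb E\sup_{f,b}\sum_{i=1}^ns_i\mathbf 1_U(x_i)(f(x_i)+b)\le2(2B+1)\sqrt{P_X(U)/n}.$$

The summands of $\hat E_U$ are bounded by $2$ and have variance at most $4P_X(U)$. Talagrand's inequality (Steinwart and Christmann, 2008, Theorem 7.5) thus gives $Z_B\le2\mathbb EZ_B+\sqrt{8tP_X(U)/n}+ct/n$ with probability at least $1-e^{-t}$. We take $t=3\ell$ and a union bound over $B$, and obtain

$$E_U(g)-\hat E_U(g)\le c(1+\|f\|)\sqrt{\ell P_X(U)/n}+c\ell/n .$$

Now (11) follows from the arithmetic-geometric mean inequality and $\ell/(\tau^2\gamma n)\le\omega$. ■

### 3.3 The Learning Rate

Summing (10) over all cells would cost about $\omega r^{-d}$ and bring back the ambient dimension. How we avoid this cost depends on the offset that the SVM has chosen.

**Theorem 4** *Let $P$ be of type $(q,\beta,\varrho)$, and let $\sigma,\lambda$ satisfy (8). For large $n$, with probability at least $1-1/n$, every solution $(f,b)$ of the SVM with offset or with penalized offset satisfies*

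$$\mathcal E(f+b)\le c\,(\ln n)^{11d+\beta}\,n^{-\beta/(\kappa\beta+\varrho)} .$$

**Proof** We work on the event of Lemma 3, which applies to $g:=f+b$ because $\|f\|^2\le1/\lambda\le n$. Comparing $(f,b)$ with $(f_0,-1)$, and using Lemma 2 and (10), we find

$$\lambda\|f\|^2+\hat E_X(g)\le\lambda\|f_0\|^2+\lambda+\hat E_X(g_0)\le c\bar\varepsilon . \tag{13}$$

Call a cell *quiet* if it does not meet $X_+$ and $|f|\le\tau/2$ on it, and let $N$ be the number of other cells. At most $c\sigma^\varrho$ cells meet $X_+$. If we pick one point $x_Q$ in each cell, then the Gram matrix of these points has row sums at most $c$, since $r\ge1/\sigma$. Its largest eigenvalue is then at most $c$, and so $\sum_Qf(x_Q)^2\le c\|f\|^2$. It follows that $N\le c\sigma^\varrho+c\|f\|^2/\tau^2$, and by (9)

$$\omega N\le c\bar\varepsilon+c\ell^{-d}\lambda\|f\|^2 . \tag{14}$$

*The Case $b\le-1-\tau$.* On quiet cells $\bar g=-1=f^*$, so they contribute to neither $E_X(g)$ nor $\hat E_X(g)$. Summing (10) over the other cells and using (14) and (13) gives

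$$E_X(g)\le2\hat E_X(g)+c\omega N+c\varepsilon\le2\bigl(\hat E_X(g)+\lambda\|f\|^2\bigr)+c\bar\varepsilon\le c\bar\varepsilon .$$

*The Case $b\ge-1+\tau$.* On a quiet cell $Q$ we have $\bar g-f^*\ge\tau/2$, and hence $E_Q(g)\ge\tau\gamma P_X(Q\setminus W)/2$. Therefore

$$Z:=\sum_Q\min\{\omega,\tau^2\gamma P_X(Q)\}\le\omega N+2\tau E_X(g)+\varepsilon .$$

By the definition of $U$, we have $\tau^2\gamma P_X(U)\le Z$, and at most $Z/\omega$ cells lie outside $U$. We apply (10) to these cells and add twice (11). Together with (14), this gives

$$E_X(g)\le2\hat E_X(g)+c\bigl(Z+\varepsilon+\omega+\omega\|f\|^2\bigr)\le2\hat E_X(g)+c\ell^{-d}\bigl(\lambda\|f\|^2+E_X(g)\bigr)+c\bar\varepsilon .$$

For large $n$ we have $c\ell^{-d}\le1/2$, so (13) again yields $E_X(g)\le c\bar\varepsilon$.

*The Case $|b+1|<\tau$.* Call $v$ *exceptional* if a point of $X_+$ lies within $\|\cdot\|_\infty$-distance $\ell^2r$ of $v$, or if $\gamma\int_W\theta_v\,dP_X>\omega$. The first condition holds for at most $c\ell^{2d}\sigma^\varrho$ points $v$, and the second for at most $c\varepsilon/\omega\le c\sigma^\varrho$.

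Put $\varphi_1:=-(1+b)\mathbf 1_{[-1,2]^d}$. On $X$, the function $K\varphi_1+b$ equals $-1$ up to a negligible error. We apply Lemma 1 with two competitors. Both have norms polynomial in $n$ by (6), so the term involving $\zeta$ is negligible.

If $v$ is not exceptional, take $f_1:=K\varphi_1$. Since $\theta_v$ is negligible on $X_+$, so is $\hat E_v(-1)$. Subtracting the weighted empirical risk of $f^*$ from both sides of the inequality in Lemma 1 gives

$$\frac\lambda2\|f\|_v^2+\hat E_v(g)\le c\lambda\tau^2\ell^d+\omega .$$

By (10) we have $\hat E_v(g)\ge-c\omega$, so (9) implies $\|f\|_v^2\le c\ell^{-d}$. The pointwise bound of Lemma 1 now gives $|f|\le1/2$ on $Q_v$ for large $n$. Hence $g<0$ on $Q_v$. This cell does not meet $X_+$, so it contributes nothing to $\mathcal E(g)$.

If $v$ is exceptional, take $f_1:=K(\varphi_0+\varphi_1)$. Then $f_1+b$ equals $g_0$ on $X$ up to a negligible error, and Lemma 1 gives $\hat E_v(g)\le c\lambda\ell^d+\hat E_v(g_0)+\omega$. Lemma 2 and (9) show $\|f_0\|^2\le n$ for large $n$, so (10) applies to both $g$ and $g_0$. We obtain

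$$E_{Q_v}(g)\le2E_v(g)\le c\Bigl(\lambda\ell^d+E_v(g_0)+\gamma\int_W\theta_v\,dP_X\Bigr).$$

Summing over the exceptional $v$ yields $\mathcal E(g)\le c(\lambda\ell^{3d}\sigma^\varrho+E_X(g_0)+\varepsilon)\le c\bar\varepsilon$. ■

Since $1/n\le\varepsilon$, the same bound holds in expectation. Theorem 4 recovers the exponent of Hamm and Steinwart (2021), with a larger logarithmic factor, and improves it whenever one class has smaller dimension than the support. The type of $P$ need not be known.

**Corollary 5** *Train either SVM of Theorem 4 for all $\sigma=2^i$ and $\lambda=2^{-j}$ with integers $0\le i,j\le\ln^2n$. Select the classifier with the fewest errors on $n$ further independent samples. For large $n$, it satisfies the bound of Theorem 4 with probability at least $1-2/n$.*

**Proof** For large $n$ the grid contains a pair satisfying (8). Conditionally on $T$, apply (12) on the validation set to the signs of all candidates, with $\theta=1$ and $t=\ell^2$. The selected candidate minimizes $\hat E_X(\operatorname{sign}g)$ on this set, and $E_X(\operatorname{sign}g)=2\mathcal E(g)$. With probability at least $1-1/n$, its excess risk is therefore at most three times that of the best candidate, plus $c(\omega+\varepsilon)$. ■

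## 4. Learning Without Offset

Fix $d\ge2$, $q\in[0,\infty]$, and $\beta>0$.

### 4.1 The Distribution

We build a discrete distribution $P$ from levels $j\ge j_0$, where $j_0\ge4$ is a large constant. Let

$$w_j:=2^{-j},\qquad I_j:=\Bigl[\frac1{j+1},\frac1j\Bigr],\qquad M_j:=j^4,\qquad\delta_j:=\frac{w_j}{2M_j}.$$

*The Background.* Let $A_j$ consist of the points of $X\cap w_j\mathbb Z^d$ whose first coordinate lies in $\frac12+I_j$, at distance at least $w_j$ from both endpoints. Thus $|A_j|$ is of order $j^{-2}w_j^{-d}$. Each of these points has mass $p_j$ and $\eta=(1-\gamma_j)/2$, where

$$p_j:=w_j^{(2-\kappa)\beta+d},\qquad\gamma_j:=\tfrac12w_j^{(\kappa-1)\beta}.$$

*The Comb.* On the first coordinate axis, place $B_j:=\lfloor|I_j|/(3w_j)\rfloor$ consecutive blocks $[a,a+3w_j)$ inside $I_j$. Each block contains a *probe* at $a+w_j$ with $\eta=0$. It also contains *teeth* at $a+2w_j+i\delta_j$ for $0\le i<2M_j$, with $\eta=1$ for even $i$ and $\eta=0$ for odd $i$. We group the teeth of a block into $M_j$ disjoint pairs of neighbors. The probes and teeth of level $j$ share the mass $\delta_j^\beta$ equally.

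For large $j_0$ these masses sum to less than one. The remainder is placed at $(1,\dots,1)$ with $\eta=0$, and we set $\eta:=1/2$ off the atoms.

This distribution is of type $(q,\beta,1)$. Indeed, $X_+$ lies in a segment. Comb atoms of level $j$ have $\Delta\ge\delta_j$, all other atoms have $\Delta\ge1/4$, and $\sum_{\delta_j<t}\delta_j^\beta\le ct^\beta$. For $q<\infty$ the noise condition follows from $P_X(A_j)\le cj^{-2}(2\gamma_j)^q$, and for $q=\infty$ from $\gamma_j=1/2$.

We will use two separation properties. A point of $A_j$ differs from every other atom by at least $w_j$ in *some* coordinate. A probe of level $j$ differs from every other atom by at least $w_j$ in the *first* coordinate.

### 4.2 A Dichotomy

To read off single coefficients of an SVM solution, we need a test function with a narrow peak, even when the kernel is very flat. The next lemma obtains one from two classical tools, Chebyshev polynomials and the smallness of entire functions with many zeros; see, for example, Borwein and Erdélyi (1995).

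**Lemma 6** *Let $\Lambda:=\ln(4n)$, $0<w\le1/2$, and $\sigma^2w^2\le\Lambda$. Put*

$$R:=\min\{1,2\Lambda/(\sigma^2w)\},\qquad D:=\lceil\Lambda R/w\rceil,\qquad m:=2000\,dD .$$

*Then there are $\Gamma\ge8n$ and a function $h$ in the univariate space $H_\sigma(\mathbb R)$ such that:*

*(i) $\|h\|^2\le\Gamma$, $h(0)=1$, $|h|\le1$ on $[-1,1]$, and $|h(t)|\le1/(2n)$ for $w\le|t|\le1$.*

*(ii) If $u\in H_\sigma(\mathbb R)$ has $m$ distinct zeros in $[-R,R]$, then $|u(0)|$ and $|\langle u,h\rangle|$ are at most $\Gamma^{-d-3}\|u\|$.*

**Proof** We have $R\ge2w$, $D\le2\Lambda R/w$, and $\sigma^2R^2\le2\Lambda R/w\le2D$. Hence $\Theta:=2D/(\sigma^2R^2)\ge1$. We set $\Gamma:=(7\Theta)^{3D}$, which is at least $8n$ because $D\ge\Lambda$. With the Chebyshev polynomial $T_D$, define

$$p(t):=\frac{T_D\bigl(1+(w^2-t^2)/R^2\bigr)}{T_D(1+w^2/R^2)},\qquad h(t):=p(t)e^{-\sigma^2t^2}.$$

Since $1+a^2\ge\cosh a$ on $[0,1]$, the denominator is at least $\cosh(Dw/R)\ge2n$. For $|t|\le w$ we have $0<p(t)\le p(0)=1$. For $w\le|t|\le R$ the numerator has modulus at most $1$. If $R<|t|\le1$, then $\sigma^2R^2=2\Lambda R/w\ge D$, so the numerator has modulus at most

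$$(2t^2/R^2)^D\le e^{Dt^2/R^2}\le e^{\sigma^2t^2}.$$

This proves the pointwise claims in (i).

For complex $|z|\le R$, the argument of $T_D$ in the numerator has modulus at most $3$. Thus $|p(z)|\le(3+\sqrt{10})^D\le7^D$. Write any $u\in H_\sigma(\mathbb R)$ as $u(t)=F(t)e^{-\sigma^2t^2}$, let $F_i$ and $p_i$ denote Taylor coefficients at $0$, and put $\|F\|_R:=\max_{|z|\le R}|F(z)|$. By (4), Cauchy's estimates, and $i!\le(2D)^i$ for $i\le 2D$,

$$|\langle u,h\rangle|=\Bigl|\sum_{i=0}^{2D}\frac{i!\,F_ip_i}{(2\sigma^2)^i}\Bigr|\le7^D\|F\|_R\sum_{i=0}^{2D}(\Theta/2)^i\le2\cdot7^D\Theta^{2D}\|F\|_R . \tag{15}$$

Taking $u=h$ gives $\|h\|^2\le2(7\Theta)^{2D}\le\Gamma$.

For (ii), note that (4) and the Cauchy-Schwarz inequality give $|F(z)|\le\|u\|e^{\sigma^2|z|^2}$. Let $t_1,\dots,t_m$ be the zeros. We apply the maximum principle to $F(z)/\prod_i(z-t_i)$ on the disc of radius $\sqrt m/\sigma\ge2R$ and obtain

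$$\|F\|_R\le\|u\|\Bigl(\frac{4e\sigma R}{\sqrt m}\Bigr)^m=\|u\|\Bigl(\frac{32e^2D}{m\Theta}\Bigr)^{m/2}\le\|u\|(7\Theta)^{-m/2}\le\Gamma^{-d-4}\|u\| .$$

Together with $u(0)=F(0)$ and (15), this proves (ii). ■

Given $n$, let $j$ be the smallest integer with $nw_j^{\kappa\beta+d}\le1$. Then $j$ is of order $\ln n$, and $w_j$ is of order $n^{-1/(\kappa\beta+d)}$. Call $x\in A_j$ *misleading* if $T$ contains strictly more copies of $(x,1)$ than of $(x,-1)$. The Bayes label of such a point is still $-1$.

**Proposition 7** *Let $n$ be large, and assume that every probe of level $j$ occurs in $T$. Then for all $\lambda>0$ and $\sigma>0$, the sign of $f_{T,\lambda,\sigma}$ differs from $f^*$ at every misleading point of $A_j$, or it differs from $f^*$ at no fewer than $B_jM_j/2$ teeth of level $j$.*

**Proof** Write $w:=w_j$ and $f:=f_{T,\lambda,\sigma}$. Collecting repeated samples in (3) gives $f=\sum_xa_xk_\sigma(x,\cdot)$, where the sum runs over distinct atoms and $\sum_x|a_x|\le nC$. Assume that $f(x^*)\le0$ for some misleading $x^*$. By (3), all positive samples at $x^*$ have $\alpha_i=C$. They outnumber the negative ones, so $a_{x^*}\ge C$.

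We first bound $\sigma$ and $C$. By separation, $0\ge f(x^*)\ge C-nCe^{-\sigma^2w^2}$. Hence $\sigma^2w^2\le\Lambda$, and Lemma 6 applies. The function $h^*(x):=\prod_lh(x_l-x_l^*)$ has $\|h^*\|^2\le\Gamma^d$, equals $1$ at $x^*$, and has modulus at most $1/(2n)$ at all other atoms. Since $\|f\|^2\le1/\lambda=2nC$,

$$C/2\le\sum_xa_xh^*(x)=\langle f,h^*\rangle\le\sqrt{2nC\,\Gamma^d}.$$

Therefore $C\le8n\Gamma^d\le\Gamma^{d+1}$.

Next, let $x^\circ$ be a probe of level $j$, and let $u(t):=f(x^\circ+te_1)$ be the restriction of $f$ to the first axis. We claim that $u$ has fewer than $m$ zeros in $[-R,R]$. Let $t_x$ be the first coordinate of $x-x^\circ$, and let $d_x$ be the distance from $x$ to the axis. Then

$$u(t)=\sum_xa_xe^{-\sigma^2d_x^2}e^{-\sigma^2(t-t_x)^2},$$

so $\|u\|\le nC$. Suppose that $u$ has $m$ zeros in $[-R,R]$. Lemma 6 and the bound on $C$ give $|f(x^\circ)|\le nC\Gamma^{-d-3}<1$. The probe occurs in $T$, and only with label $-1$, so (3) forces $a_{x^\circ}\le-C$. All other atoms have $w\le|t_x|\le1$, and hence

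$$|\langle u,h\rangle|=\Bigl|\sum_xa_xe^{-\sigma^2d_x^2}h(t_x)\Bigr|\ge C/2 .$$

But Lemma 6 bounds the left side by $nC\Gamma^{-d-3}<C/2$. This proves the claim.

Finally, we count. Let

$$G:=\min\Bigl\{B_j,\Bigl\lfloor\frac{R+w}{3w}\Bigr\rfloor\Bigr\}\ge\frac{|I_j|R}{6w},$$

where the inequality uses $2w\le R\le1$. Split the blocks of level $j$ into at most $2B_j/G$ groups of at most $G$ consecutive blocks. All teeth of a group lie within distance $R$ of its first probe. If both teeth of a pair are classified correctly, then $f$ vanishes somewhere on the closed segment between them, and these segments are disjoint. By the claim, the number of such pairs is at most

$$\frac{2B_jm}G\le\frac{c\Lambda B_j}{|I_j|}\le cj^3B_j .$$

For large $n$ this is at most half of the $B_jM_j=j^4B_j$ pairs. Each remaining pair contains a misclassified tooth. ■

### 4.3 The Lower Bound

Proposition 7 is deterministic, so the infimum over the hyper-parameters can be taken inside the expectation.

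**Theorem 8** *For all $d\ge2$, $q\in[0,\infty]$, and $\beta>0$, there are a distribution $P$ of type $(q,\beta,1)$ and a constant $c>0$ such that, for all large $n$,*

$$\mathbb E_{T\sim P^n}\ \inf_{\lambda>0,\ \sigma>0}\ \mathcal E(f_{T,\lambda,\sigma})\ \ge\ c\,(\ln n)^{-4\beta-2}\,n^{-\beta/(\kappa\beta+d)} .$$

**Proof** Take $P$ from Section 4.1 and $j$ as above. There are at most $2^j$ probes of level $j$, each of mass at least $\delta_j^{\beta+1}$. Since $\kappa\ge1$ and $d\ge2$, we have $n\delta_j^{\beta+1}\ge c\,2^jj^{-4\beta-4}$. By a union bound, the probability that some probe is missing from $T$ tends to zero.

Fix $x\in A_j$, and let $\mathcal M$ be the event that $x$ is misleading. The choice of $j$ gives $np_j\ge2^{-\kappa\beta-d}$ and $np_j\gamma_j^2\le1/4$. Let $\tilde P$ agree with $P$ except that $\eta(x)=1/2$. Under $\tilde P^n$, given any positive number of samples at $x$, a tie has probability at most $1/2$. By symmetry,

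$$\tilde P^n(\mathcal M)\ge(1-e^{-np_j})/4\ge c .$$

The Cauchy-Schwarz inequality gives

$$\tilde P^n(\mathcal M)^2\le P^n(\mathcal M)\int\Bigl(\frac{d\tilde P^n}{dP^n}\Bigr)^2dP^n=P^n(\mathcal M)\Bigl(1+\frac{p_j\gamma_j^2}{1-\gamma_j^2}\Bigr)^n\le e^{1/3}P^n(\mathcal M).$$

Hence the fraction $\Psi\in[0,1]$ of misleading points in $A_j$ has $\mathbb E\Psi\ge c$.

If all probes occur in $T$, Proposition 7 shows that for all $\lambda$ and $\sigma$

$$\mathcal E(f_{T,\lambda,\sigma})\ge\min\bigl\{\gamma_jP_X(A_j)\Psi,\ \delta_j^\beta/6\bigr\}\ge c\,j^{-4\beta-2}w_j^\beta\,\Psi .$$

Restricting to this event reduces $\mathbb E\Psi$ by $o(1)$, so taking expectations proves the theorem. ■

The exponent is exact. By Hamm and Steinwart (2021, Section 4), a suitably tuned SVM without offset attains (1) with $\varrho=d$, up to logarithms, under our noise and margin-noise assumptions. On the same distribution, Corollary 5 gives the exponent $\beta/(\kappa\beta+1)$ with offset.

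In particular, let $\xi>0$ and take $q=\infty$, $\beta>1/\xi$, and $d>\max\{1,\beta/\xi\}$. Then the validated SVM with offset has expected excess risk $O(n^{-1+\xi})$, while every tuning of the SVM without offset has expected excess risk at least $n^{-\xi}$ for large $n$.

## 5. Conclusions

For Gaussian kernels, the SVMs with and without offset are not statistically equivalent.

- **With offset.** The learning rate (1) holds with the dimension of the smaller class, and validation over a grid attains it.
- **Without offset.** The ambient dimension can determine the rate even when one class lies on a line, and no choice of hyper-parameters changes this.
- **Training.** The equality constraint in the dual is not needed for the faster rate. The SVM with penalized offset is the SVM without offset for the kernel $(1+k_\sigma)/2$ and regularization parameter $\lambda/2$. This kernel is normalized and strictly positive definite, so the solvers and iteration bounds of Steinwart et al. (2011) apply to it unchanged.

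Our results are asymptotic and concern exact solutions, and the logarithmic factors have not been optimized. The distribution of Theorem 8 is discrete and was built for the purpose. We do not claim that the same mechanism explains the IONOSPHERE result.

Three questions remain open: *a)* Does the lower bound hold for all hyper-parameters when the large class has a Lebesgue density? *b)* Does Theorem 4 survive stopping by the clipped duality gap at a tolerance comparable to the excess risk? *c)* Is there a distribution on which the offset makes the optimally tuned SVM polynomially slower?
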